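# Deconvolution Density Estimation under Two-Sided Fourier Bounds: Overlapping Is the Only Obstruction for Compact Error Classes

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In deconvolution, one observes

$$Y_j=X_j+\varepsilon_j,\qquad j=1,\dots,n,$$

where all $X_j$ and $\varepsilon_j$ are independent, the $X_j$ have the density $f$, and the $\varepsilon_j$ have the distribution $g$. The task is to recover $f$ from a sample of $h=f*g$. Suppose that no further data are available and that one only knows $f\in\mathcal F$ and $g\in\mathcal G$. Write $\psi$ for Fourier transforms, $\|\cdot\|$ for the $L_2(\mathbb R)$-norm, and

$$R_n(\mathcal F,\mathcal G)=\inf_{\hat f_n}\ \sup_{f\in\mathcal F}\sup_{g\in\mathcal G}E_{f*g}\|\hat f_n-f\|^2 .$$

Following Meister (2004), an estimator is *robustly consistent* if $\|\hat f_n-f\|\to0$ in probability for every pair $(f,g)$. It is *uniformly robustly consistent* if its maximal risk tends to zero. The classes are *overlapping* if $f*g=\tilde f*\tilde g$ for some $f\ne\tilde f$ in $\mathcal F$ and some $g,\tilde g\in\mathcal G$. Meister proves that overlapping excludes both kinds of consistency. He then studies

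$$\mathcal F=\{f\text{ density}\mid C_1t^{-2}\le|\psi_f(t)|\le C_2t^{-2}\text{ for }|t|\ge T\},\qquad 0<C_1<C_2, \tag{1.1}$$

with $\mathcal G$ consisting of the Laplace density $g_L$ and the standard normal density $g_N$. A test at one frequency selects the error, and the minimax rate is the same as for known normal errors.

This paper asks whether the converse holds. *If such a class $\mathcal F$ does not overlap with $\mathcal G$, can $f$ always be estimated? And can finitely many candidate errors always be tested at finitely many frequencies?*

Earlier positive results concern particular error families. Butucea and Matias (2005) estimate the scale of a stable error, and Meister (2006) the variance of a normal error. Butucea, Matias and Pouet (2008) select a stable index from a grid. Like the test of Meister (2004), these procedures exploit the decay of $|\psi_h|$. Schwarz and Van Bellegem (2010) and Delaigle and Hall (2016) identify $f$ through other assumptions. For multivariate signals, Gassiat, Le Corff and Lehéricy (2022) pass from identifiability to uniform consistency using compactness supplied by moment bounds.

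No such compactness is available in (1.1). A sequence in $\mathcal F$ can split into infinitely many lumps that drift apart, and the lumps need not satisfy the Fourier bounds individually. The abstract criteria of Le Cam and Schwartz (1960) for estimation, and of Larsson, Ramdas and Ruf (2026) for testing, leave open whether such escaping mass is a further obstruction. I show that it is not.

Throughout, $\mathcal F$ is a non-empty class

$$\mathcal F=\{f\text{ density}\mid B_1(t)\le|\psi_f(t)|\le B_2(t)\text{ for }|t|\ge T\}, \tag{1.2}$$

where $T>0$, the functions $B_1,B_2\ge0$ are continuous, and $B_2$ is square integrable on $\{|t|\ge T\}$. Sobolev-type integral constraints are not covered. The class $\mathcal G$ is a non-empty set of probability distributions, and the words closed and compact refer to weak convergence.

In section 2, I compute $\lim_n R_n(\mathcal F,\mathcal G)$ for every compact $\mathcal G$. The limit is zero exactly when the classes do not overlap. In section 3, I show that finitely many errors $g$ with disjoint sets $\mathcal F*g$ can always be tested at finitely many fixed frequencies, at an exponentially small cost in risk. The number of frequencies needed can be arbitrarily large, and the errors need not differ in $|\psi_g|$ at all. Section 4 contains the proofs.

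## 2 The radius of overlap of $\mathcal F$ and $\mathcal G$

For robust consistency without uniformity, a sieve argument in the spirit of Le Cam and Schwartz (1960) suffices.

**Theorem 1** *Let $\mathcal F$ be given by (1.2) and let $\mathcal G$ be closed. A robustly consistent estimator exists if and only if $\mathcal F$ and $\mathcal G$ are not overlapping.*

The uniform problem needs a new tool, which turns approximate overlapping into exact overlapping. Put

$$V(f^1,\dots,f^k)=\frac1{2k^2}\sum_{j,j'}\|f^j-f^{j'}\|^2=\min_{u\in L_2(\mathbb R)}\frac1k\sum_j\|f^j-u\|^2 .$$

**Lemma 1** *Let $f_n^1,\dots,f_n^k$ belong to the class (1.2), and let $g_n^j\to g^j$ weakly for $j=1,\dots,k$. Let either*

*(i) $\lambda_n$ be Lebesgue measure for all $n$, or*

*(ii) $\lambda_n$ put mass $2\pi/L_n$ at each point of $(2\pi/L_n)\mathbb Z$, for integers $L_n\to\infty$.*

*Assume that*

$$\int_{-R}^R\big|\psi_{f_n^j*g_n^j}-\psi_{f_n^1*g_n^1}\big|^2\,d\lambda_n\longrightarrow0\qquad\text{for all }R>0\text{ and all }j. \tag{2.1}$$

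*Then there are $f^1,\dots,f^k\in\mathcal F$ with $f^1*g^1=\dots=f^k*g^k$. In case (i), for any $\epsilon>0$, they can be chosen so that*

$$V(f^1,\dots,f^k)\ge\liminf_n V(f_n^1,\dots,f_n^k)-\epsilon .$$

The $f^j$ are in general not limits of the $f_n^j$, even after translation. The proof cuts the $f_n^j$ into lumps, as in the concentration-compactness method (Lions (1984), Mukherjee and Varadhan (2016)). It then moves all lumps to finite positions while keeping the integer linear relations among their locations. This step borrows the idea of a Freiman homomorphism from additive combinatorics.

For $A\subseteq L_2(\mathbb R)$, let $\operatorname{rad}A=\inf_u\sup_{f\in A}\|f-u\|$. Define the *radius of overlap*

$$\rho(\mathcal F,\mathcal G)=\sup_{h\in\mathcal F*\mathcal G}\operatorname{rad}\{f\in\mathcal F\mid f*g=h\text{ for some }g\in\mathcal G\}.$$

This is a radius of information in the sense of optimal recovery (see Donoho (1994)). It vanishes exactly when the classes are not overlapping.

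**Theorem 2** *Let $\mathcal F$ be given by (1.2) and let $\mathcal G$ be compact. Then*

$$\lim_{n\to\infty}R_n(\mathcal F,\mathcal G)=\rho(\mathcal F,\mathcal G)^2 .$$

*In particular, a uniformly robustly consistent estimator exists if and only if $\mathcal F$ and $\mathcal G$ are not overlapping.*

No smoothness, symmetry or moment condition is imposed on the errors, and $\psi_g$ may have zeros.

In the following examples, $\mathcal F$ is the class (1.1). I use the standard two-point bound

$$R_n(\mathcal F,\mathcal G)\ge\tfrac14\|f-\tilde f\|^2\big(1-\tfrac n2\|f*g-\tilde f*\tilde g\|_{L_1}\big),\qquad f,\tilde f\in\mathcal F,\ g,\tilde g\in\mathcal G. \tag{2.2}$$

(1) *The class $\mathcal G$ may be infinite-dimensional.* Fix $0<a<2$ and $A\ge1$. Let $\mathcal G$ consist of all $g$ with

$$\psi_g(t)=(1+t^2)^{-\gamma}\exp\Big(-\int_{[a,2]}|t|^\alpha\,d\mu(\alpha)\Big),$$

where $0\le\gamma\le A$ and $\mu$ is a measure of mass at most $A$. This compact class contains $g_L$ and $g_N$.

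If $f*g=\tilde f*\tilde g$, the entire function $E(z)=\int e^{\alpha z}d(\mu-\tilde\mu)(\alpha)$ is $O(z)$ as $z\to+\infty$ on the real axis. So $e^{-az}E(z)$ tends to zero there. This function has exponential type and is bounded on $\operatorname{Re}z\le0$. By the Phragmén–Lindelöf principle in the two right quadrants and Liouville's theorem, it vanishes. Hence $\mu=\tilde\mu$, then $\gamma=\tilde\gamma$, and $f=\tilde f$. Theorem 2 gives $R_n\to0$.

(2) *Theorem 2 admits no general rate.* Take $g_L$ together with $g_k=g_L*N(1/k,\sigma_k^2)$, $k\ge1$, where $\sigma_k$ decreases strictly to zero. This class is compact, and the different normal factors prevent overlapping. Since $\|f*g_k-f(\cdot-1/k)*g_L\|_{L_1}\le\sigma_k$, (2.2) gives

$$R_n\ge\|f-f(\cdot-1/k)\|^2/8\qquad\text{for }n\le1/\sigma_k.$$

Rapidly decreasing $\sigma_k$ therefore make $R_n$ converge arbitrarily slowly.

(3) *Compactness cannot be weakened to closedness.* The class $\{N(0,\sigma^2)\mid\sigma\ge1\}$ is closed and does not overlap with $\mathcal F$. Letting $\sigma\to\infty$ in (2.2) gives $R_n\ge\|f-f(\cdot-1)\|^2/4$ for all $n$.

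## 3 Testing the error distribution at finitely many frequencies

All densities in (1.2) satisfy $\|f\|\le M$, where $2\pi M^2=2T+\int_{|t|\ge T}B_2^2$. Projection onto this ball does not increase the loss, so estimators will be taken to lie in it. Put $\hat\psi_n(t)=\frac1n\sum_je^{itY_j}$.

If $\mathcal F*g$ and $\mathcal F*\tilde g$ intersect, no consistent test between $g$ and $\tilde g$ exists. The next theorem gives the converse, also for composite hypotheses.

**Theorem 3** *Let $\mathcal F$ be given by (1.2). Let $\mathcal G_1,\dots,\mathcal G_r$ be compact, with pairwise disjoint sets $\mathcal F*\mathcal G_s$. Then there is an integer $L$ such that*

$$\max_{1\le l\le L^2}\big|\psi_h(2\pi l/L)-\psi_{\tilde h}(2\pi l/L)\big|\ge1/L \tag{3.1}$$

*whenever $h\in\mathcal F*\mathcal G_s$, $\tilde h\in\mathcal F*\mathcal G_{s'}$ and $s\ne s'$. A test based on $\hat\psi_n$ at these frequencies finds the correct index $s$ with error probability at most $4L^2e^{-n/(16L^2)}$. Moreover,*

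$$0\le R_n\Big(\mathcal F,\bigcup_s\mathcal G_s\Big)-\max_sR_n(\mathcal F,\mathcal G_s)\le16M^2L^2e^{-n/(16L^2)} . \tag{3.2}$$

The proof does not give a bound on $L$.

Now take the class (1.1) under Meister's condition $T^2\ge3C_2$. Let $p_\tau$ be the Fejér density, with $\psi_{p_\tau}(t)=(1-|t|/\tau)_+$. By Pólya's criterion (see Durrett (1996)), there is an integrable function $\varphi_C\ge0$ of mass $3C/T^2$ with

$$\psi_{\varphi_C}(t)=\begin{cases}CT^{-2}(3-2|t|/T)&\text{if }|t|\le T,\\ Ct^{-2}&\text{if }|t|\ge T.\end{cases} \tag{3.3}$$

The densities $\varphi_C+(1-3C/T^2)p_T$, $C\in[C_1,C_2]$, form a line segment in $\mathcal F$. Applied on this segment, (2.2) gives $R_n(\mathcal F,\{g\})\ge c/n^2$ for every $g$.

Let $\mathcal G$ be finite and not overlapping with $\mathcal F$, and suppose that no two of its Fourier transforms coincide on all of $\{|t|\ge T\}$. Since $\psi_f$ has no zeros there, the sets $\mathcal F*g$ are disjoint. So (3.2) yields, for some $c'>0$,

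$$R_n(\mathcal F,\mathcal G)=\big(1+O(e^{-c'n})\big)\max_{g\in\mathcal G}R_n(\mathcal F,\{g\}).$$

Meister observed for $\{g_L,g_N\}$ that the unknown error does not worsen the rate. This holds for every such $\mathcal G$, and even the asymptotic constant is unaffected.

One frequency, however, is not always enough.

**Theorem 4** *Let $\mathcal F$ be given by (1.1) with $T^2\ge3C_2$, and let $J\in\mathbb N$. There is a density $g$, with mirror image $\check g(x)=g(-x)$, such that:*

*(a) $\mathcal F*g$ and $\mathcal F*\check g$ are disjoint, and $\mathcal F$ and $\{g,\check g\}$ are not overlapping;*

*(b) for any $t_1,\dots,t_J\in\mathbb R$, there are $f,\tilde f\in\mathcal F$ with $\psi_{f*g}(t_l)=\psi_{\tilde f*\check g}(t_l)$ for all $l$.*

Here $|\psi_{f*g}|=|\psi_{f*\check g}|$ everywhere, for every $f$. Thus the modulus of $\psi_h$, on which the earlier tests rely, cannot separate the two errors. Nevertheless, Theorem 3 provides a test with exponentially small error probability. Although (1.1) restricts only the modulus of $\psi_f$, the integrability of $f$ makes the phase of this error identifiable.

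## 4 Proofs

**Proof of theorem 1:** Necessity is Theorem 1 of Meister (2004). For sufficiency, consider the closed sets $\mathcal G_m=\{g\in\mathcal G\mid g([-m,m])\ge1/2\}$, and put $\mathcal H_m=\mathcal F*\mathcal G_m$.

Suppose that $f_n*g_n\to h$ weakly, with $f_n\in\mathcal F$ and $g_n\in\mathcal G_m$. Since $P(|X|>x+m)\le2P(|Y|>x)$, the $f_n$ are tight, and hence so are the $g_n$. Along a subsequence, $g_n\to g\in\mathcal G_m$ and $\psi_{f_n}$ converges pointwise to a characteristic function. By dominated convergence, $f_n\to f\in\mathcal F$ in $L_2(\mathbb R)$, and $h=f*g$. Thus $\mathcal H_m$ is closed in the Kolmogorov metric. The map $h\mapsto f$, which is well defined in the absence of overlapping, is continuous on $\mathcal H_m$.

Fix a dense sequence in each $\mathcal H_m$. Take the least $m$ whose sequence has a member at Kolmogorov distance less than $n^{-1/3}$ from the empirical distribution. Return the $f$ belonging to the first such member, or $0$ if there is no such $m$.

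Let $m_0$ be the least index with $h\in\mathcal H_{m_0}$. The true $h$ has positive distance from $\mathcal H_m$ for $m<m_0$. So, with probability tending to one, the procedure selects a member of $\mathcal H_{m_0}$ within $2n^{-1/3}$ of $h$. Continuity completes the proof. ■

**Proof of lemma 1:** Write $\Phi_n=(\psi_{f_n^1},\dots,\psi_{f_n^k})$, and let $|\cdot|$ denote the $\ell_1$-norm on $\mathbb C^k$. Subsequences are taken without change of notation.

*Step 1: cutting into cells.* In case (ii), wrap the $f_n^j$ onto the circle $\mathbb R/L_n\mathbb Z$. This does not change $\Phi_n$ on the support of $\lambda_n$. Divide the line or the circle into cells $[z,z+1)$ with integer $z$. Choose $z_{n,1},z_{n,2},\dots$ successively, each marking a cell of largest mass under $\sum_jf_n^j$ among those not yet chosen. Every cell outside the first $N$ has mass at most $k/N$.

Let $\Phi_{n,l}$ be the vector of Fourier transforms of the $k$ restrictions to the $l$-th cell, translated to $[0,1)$. On the support of $\lambda_n$,

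$$\Phi_n(t)=\sum_{l\le N}e^{itz_{n,l}}\Phi_{n,l}(t)+r_{n,N}(t).$$

Each component of $r_{n,N}$ is the transform of a measure $\nu$ with total mass at most $1$ and mass at most $k/N$ in each cell. Let $\kappa_n(x)$ be $e^{-x^2/2}$ in case (i), and its $L_n$-periodisation in case (ii). Then, using Poisson summation in case (ii),

$$\int|\psi_\nu(t)|^2e^{-t^2/2}d\lambda_n(t)=\sqrt{2\pi}\iint\kappa_n(x-x')\,d\nu(x)\,d\nu(x')\le Const.\cdot k/N .$$

Hence

$$\int_{-R}^R|r_{n,N}|^2\,d\lambda_n\le c(R,k)/N . \tag{4.1}$$

By a diagonal argument, we may assume that for every $l$ the translated restrictions converge weakly to measures on $[0,1]$. So $\Phi_{n,l}\to\Phi_l$ locally uniformly. With $a_l=|\Phi_l(0)|$, we have $|\Phi_l(t)|\le a_l$ and $\sum_la_l\le k$.

*Step 2: new positions for the cells.* Let $\mathbb A$ be the countable group of finitely supported integer sequences. For $m\in\mathbb A$, put $m\cdot z_n=\sum_lm_lz_{n,l}$, reduced to $(-L_n/2,L_n/2]$ in case (ii). We may assume that each sequence $m\cdot z_n$ either is eventually equal to a constant $c(m)$ or tends to infinity in modulus.

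The $m$ of the first kind form a subgroup $\Lambda$, and $c$ is additive on $\Lambda$. Since $\mathbb R$ is divisible, $c$ extends to a homomorphism $\mathbb A\to\mathbb R$. In other words, there are real numbers $y_l$ with

$$m\cdot y=c(m)\qquad\text{for all }m\in\Lambda. \tag{4.2}$$

For any such $y$, define

$$\Phi(t)=\sum_le^{ity_l}\Phi_l(t).$$

Its components $\Phi^j$ are the Fourier transforms of measures $\phi^j$ of mass at most $1$.

*Step 3: the values of $\Phi$ are approached by those of $\Phi_n$.* I claim that, for all $t_0\in\mathbb R$ and $\delta>0$,

$$\liminf_n\lambda_n\big\{t\ \big|\ |t-t_0|<\delta,\ |\Phi_n(t)-\Phi(t_0)|<\delta\big\}>0 . \tag{4.3}$$

Choose $N_0$ with $\sum_{l>N_0}a_l<\delta/10$. Choose an interval $I\subseteq(t_0-\delta,t_0+\delta)$ around $t_0$ on which $|\Phi-\Phi(t_0)|<\delta/5$. Consider the map

$$\theta_n(t)=\big(e^{it(z_{n,l}-y_l)}\big)_{l\le N_0}$$

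into the $N_0$-dimensional torus. On the support of $\lambda_n$, the character $m\in\mathbb Z^{N_0}$ takes the value $e^{it(m\cdot z_n-m\cdot y)}$ at $\theta_n(t)$.

If $m\in\Lambda$, this value is $1$ for large $n$. If $m\notin\Lambda$, its $\lambda_n$-integral over $I$ tends to zero. Indeed, $|\int_Ie^{itx}d\lambda_n(t)|$ is at most $2/|x|$ in case (i), and at most $\pi/\operatorname{dist}(x,L_n\mathbb Z)$ in case (ii).

So the image under $\theta_n$ of the normalised restriction of $\lambda_n$ to $I$ converges weakly to the Haar measure of the annihilator of $\Lambda\cap\mathbb Z^{N_0}$. The support of this measure contains the identity. Therefore the sets

$$E_n=\{t\in I\mid|\theta_{n,l}(t)-1|<\delta/(5k)\text{ for all }l\le N_0\}$$

satisfy $\liminf_n\lambda_n(E_n)=2p$ for some $p>0$.

Now use (4.1) to choose $N>N_0$ with $\lambda_n\{t\in I\mid|r_{n,N}(t)|\ge\delta/5\}\le p$ for all large $n$. For large $n$ and $\lambda_n$-almost all remaining $t\in E_n$,

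$$|\Phi_n(t)-\Phi(t)|\le|r_{n,N}(t)|+\sum_{l\le N}|\Phi_{n,l}(t)-\Phi_l(t)|+\sum_{l\le N_0}|\theta_{n,l}(t)-1|\,a_l+2\sum_{l>N_0}a_l<\frac{4\delta}5 .$$

This proves (4.3).

*Step 4: the constraints pass to $\Phi$.* Fix $t_0$. By (2.1), (4.3) and Markov's inequality, there are points $t_n\to t_0$, along a subsequence depending on $t_0$, such that

$$\Phi_n(t_n)\to\Phi(t_0),\qquad\psi_{f_n^j*g_n^j}(t_n)-\psi_{f_n^1*g_n^1}(t_n)\to0\quad\text{for all }j.$$

Since $\psi_{g_n^j}\to\psi_{g^j}$ locally uniformly, $\Phi^j(t_0)\psi_{g^j}(t_0)$ does not depend on $j$. Also, $B_1(t_0)\le|\Phi^j(t_0)|\le B_2(t_0)$ if $|t_0|>T$, and by continuity if $|t_0|=T$. Consequently

$$\phi^1*g^1=\dots=\phi^k*g^k,$$

and the $\phi^j$ have a common mass $w\le1$. They have densities because $\Phi^j$ is square integrable.

*Step 5: restoring the mass.* Let $G^j$ be the convolution of all $g^{j'}$ with $j'\ne j$. For $0<\tau\le T$, put

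$$f^j=\phi^j+(1-w)\,p_\tau*G^j .$$

This is a probability density with $\psi_{f^j}=\Phi^j$ on $\{|t|\ge\tau\}$, so $f^j\in\mathcal F$. Moreover, $f^j*g^j$ does not depend on $j$. This proves the first assertion.

*Step 6: keeping the distances in case (i).* Here $\mathbb A/\Lambda$ is countable and torsion-free, so it embeds in $\mathbb R$. Hence there is a real sequence $v$ such that $m\cdot v=0$ if and only if $m\in\Lambda$. For every $s\in\mathbb R$, the sequence $y+sv$ also satisfies (4.2). Denote the corresponding function $\Phi$ by $\Phi_{(s)}$.

Write $l\sim l'$ if $v_l=v_{l'}$. In that case $z_{n,l}-z_{n,l'}=y_l-y_{l'}$ for large $n$. Otherwise $|z_{n,l}-z_{n,l'}|\to\infty$. Fix $j,j'$ and $R\ge T$, and put $D_l=\Phi_l^j-\Phi_l^{j'}$. The series

$$W=\sum_{l\sim l'}\int_{-R}^Re^{it(y_l-y_{l'})}D_l(t)\overline{D_{l'}(t)}\,dt$$

converges absolutely. Expanding the squares and applying the Riemann–Lebesgue lemma gives

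$$\lim_{s\to\infty}\int_{-R}^R|\Phi_{(s)}^j-\Phi_{(s)}^{j'}|^2dt=W=\lim_{n\to\infty}\int_{-R}^R|\psi_{f_n^j}-\psi_{f_n^{j'}}|^2dt .$$

For the first equality, use $\sum_{l,l'}a_la_{l'}<\infty$. For the second, take the limit with $N$ cells and then let $N\to\infty$, using (4.1).

The integral of $|\psi_{f_n^j}-\psi_{f_n^{j'}}|^2$ over $\{|t|>R\}$ is at most $4\int_{|t|>R}B_2^2$. Step 5 changes the integral on the left by at most $8\tau$. Choose $R$ large, then $s$ large and $\tau$ small, simultaneously for all pairs $j,j'$. Parseval's identity gives the second assertion. ■

**Proof of theorem 2:** Write $\rho=\rho(\mathcal F,\mathcal G)$, and let $\mathcal F_h$ be the set appearing in its definition. For any estimator and any $h\in\mathcal F*\mathcal G$, Jensen's inequality gives

$$\sup_{f\in\mathcal F_h}E_h\|\hat f_n-f\|^2\ge\sup_{f\in\mathcal F_h}\|E_h\hat f_n-f\|^2\ge(\operatorname{rad}\mathcal F_h)^2 .$$

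So $R_n\ge\rho^2$ for all $n$.

For the upper bound, I first compare the radius with $V$. For non-empty $A\subseteq\mathcal F$,

$$(1-1/k)(\operatorname{rad}A)^2\le\sup_{f^1,\dots,f^k\in A}V(f^1,\dots,f^k)\le(\operatorname{rad}A)^2 . \tag{4.4}$$

The second inequality follows from the definition of $V$. For the first, let $P$ range over the finitely supported probability measures on $A$, and let $u$ range over the weakly compact ball of radius $M$. The function $\int\|f-u\|^2dP(f)$ is affine in $P$, and convex and weakly lower semicontinuous in $u$. By the minimax theorem of Fan (1953), the infimum over $u$ and the supremum over $P$ commute. Thus $(\operatorname{rad}A)^2$ is the supremum of the variances of the measures $P$. For $k$ independent draws from $P$, the expectation of $V$ is $1-1/k$ times the variance of $P$. This proves (4.4).

Put $\|\psi\|_*^2=\int|\psi(t)|^2g_N(t)\,dt$. For $h\in\mathcal F*\mathcal G$, define

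$$A(h,\epsilon)=\{f\in\mathcal F\mid\|\psi_{f*g}-\psi_h\|_*\le\epsilon\text{ for some }g\in\mathcal G\},\qquad\rho_\epsilon=\sup_h\operatorname{rad}A(h,\epsilon),$$

and let $\rho_0=\lim_{\epsilon\downarrow0}\rho_\epsilon$. I claim that $\rho_0\le\rho$.

Fix $k\ge2$. By (4.4), there are $h_n$ and $f_n^1,\dots,f_n^k\in A(h_n,1/n)$ with

$$\liminf_nV(f_n^1,\dots,f_n^k)\ge(1-1/k)\rho_0^2 .$$

By compactness, the associated errors $g_n^j$ converge along a subsequence to members of $\mathcal G$. Condition (2.1) holds with Lebesgue measure. Lemma 1 therefore provides $k$ densities in a single set $\mathcal F_h$ whose value of $V$ is at least $(1-1/k)\rho_0^2-1/k$. By (4.4), this value is at most $\rho^2$. Letting $k\to\infty$ proves the claim.

Now fix $\epsilon>0$. Take a sequence $(h_l)$ in $\mathcal F*\mathcal G$ whose Fourier transforms are $\|\cdot\|_*$-dense among those of $\mathcal F*\mathcal G$. Choose $u_l$ with $\|u_l\|\le M$ and

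$$\sup_{f\in A(h_l,\epsilon)}\|f-u_l\|^2\le\rho_\epsilon^2+\epsilon .$$

Let $\hat f_n=u_l$ for the first $l$ with $\|\hat\psi_n-\psi_{h_l}\|_*<\epsilon/2$, and let $\hat f_n=0$ if there is no such $l$.

On the event $\|\hat\psi_n-\psi_{f*g}\|_*<\epsilon/2$, such an $l$ exists and $f\in A(h_l,\epsilon)$. Since $E\|\hat\psi_n-\psi_{f*g}\|_*^2\le1/n$, the complementary event has probability at most $4/(n\epsilon^2)$. Hence

$$R_n\le\rho_\epsilon^2+\epsilon+\frac{16M^2}{n\epsilon^2}.$$

Let $n\to\infty$ and then $\epsilon\downarrow0$. ■

**Proof of theorem 3:** Suppose that (3.1) fails for every $L$. Along a sequence $L_n\to\infty$, it then fails with the same pair $s\ne s'$, for densities $f_n^1*g_n^1$ and $f_n^2*g_n^2$ such that $g_n^1\to g^1\in\mathcal G_s$ and $g_n^2\to g^2\in\mathcal G_{s'}$.

Characteristic functions satisfy $\psi(0)=1$ and $\psi(-t)=\overline{\psi(t)}$. So the two transforms differ by less than $1/L_n$ at all points of $(2\pi/L_n)\mathbb Z$ in $[-2\pi L_n,2\pi L_n]$. Thus (2.1) holds in case (ii). Lemma 1 gives a common element of $\mathcal F*\mathcal G_s$ and $\mathcal F*\mathcal G_{s'}$, which is a contradiction.

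Let $\hat s$ be the first index $s$ that minimises

$$\inf_{h\in\mathcal F*\mathcal G_s}\ \max_{1\le l\le L^2}\big|\hat\psi_n(2\pi l/L)-\psi_h(2\pi l/L)\big| .$$

By (3.1), $\hat s$ is correct unless $\hat\psi_n$ deviates from its mean by at least $1/(2L)$ at one of the $L^2$ frequencies. Hoeffding's inequality, applied to the real and imaginary parts, bounds the probability of this event by $4L^2e^{-n/(16L^2)}$.

Finally, let $\hat f_{n,s}$ be an estimator for $(\mathcal F,\mathcal G_s)$ with norm at most $M$. For $g\in\mathcal G_s$,

$$E_{f*g}\|\hat f_{n,\hat s}-f\|^2\le E_{f*g}\|\hat f_{n,s}-f\|^2+4M^2P_{f*g}(\hat s\ne s).$$

Optimising the $\hat f_{n,s}$ gives the second inequality in (3.2). The first holds because $\mathcal G_s$ is contained in the union. ■

**Proof of theorem 4:** Choose a smooth, odd, real function $b$ with $|b|\le1$, such that $b(t)=0$ for $|t|\le T+1$ and $b(t)=\sin(t^9)$ for $|t|\ge T+2$. Then $ie^{-|t|}b(t)$ is the Fourier transform of a real, odd Schwartz function $q$. For small $\epsilon\in(0,1]$,

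$$g(x)=\frac1{\pi(1+x^2)}+\epsilon q(x)$$

is a density, with

$$\psi_g(t)=e^{-|t|}\big(1+i\epsilon b(t)\big),\qquad\psi_{\check g}(t)=e^{-|t|}\big(1-i\epsilon b(t)\big).$$

Put $C=(C_1+C_2)/2$ and $w=1-3C/T^2>0$. Take $\epsilon$ so small that also $2J\epsilon\le w$ and $(1+4\epsilon)C\le C_2$.

(a) Since $\psi_g$ and $\psi_{\check g}$ have no zeros, it suffices to prove disjointness. Assume that $f*g=\tilde f*\check g$ with $f,\tilde f\in\mathcal F$. For $D=\psi_{\tilde f}-\psi_f$ and $S=\psi_{\tilde f}+\psi_f$, this means $D=i\epsilon bS$. In particular, $2|\psi_f|\le|S|+|D|\le2|S|$. So, for large $R$,

$$\Big|\int_R^{2R}bD\overline S\,dt\Big|=\epsilon\int_R^{2R}b^2|S|^2dt\ge\epsilon C_1^2(2R)^{-4}\cdot\frac R4 . \tag{4.5}$$

On the other hand, $D\overline S$ is the Fourier transform of a function with $L_1$-norm at most $4$. Van der Corput's lemma (Stein (1993), chapter VIII) states that $|\int_Ie^{i\chi}|\le Const.\cdot\beta^{-1/2}$, with an absolute constant, if $\chi$ is real and smooth with $|\chi''|\ge\beta$ on the interval $I$. Hence

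$$\sup_{x\in\mathbb R}\Big|\int_R^{2R}e^{i(\pm t^9+tx)}dt\Big|\le Const.\cdot R^{-7/2}.$$

By Fubini's theorem, the left side of (4.5) is $O(R^{-7/2})$. This contradicts (4.5) as $R\to\infty$.

(b) By Hermitian symmetry, we may assume that the $t_l$ are distinct and positive. Put $a_l=\epsilon Cb(t_l)t_l^{-2}$. Then $|a_l|\le\epsilon$, and $a_l=0$ unless $t_l>T+1$. Choose $\tau\le T$ smaller than half of every distance between distinct points $\pm t_l$. With $\varphi_C$ from (3.3), define

$$v(x)=2p_\tau(x)\sum_la_l\sin(t_lx),\qquad f=\varphi_C+wp_\tau-v,\qquad\tilde f=\varphi_C+wp_\tau+v .$$

The function $v$ is odd and $|v|\le wp_\tau$, so $f$ and $\tilde f$ are densities. Furthermore,

$$\psi_v(t)=i\sum_la_l\big(\psi_{p_\tau}(t-t_l)-\psi_{p_\tau}(t+t_l)\big).$$

The summands have disjoint supports. If $a_l\ne0$, then $|t|\le2t_l$ on the support of the $l$-th summand. So $\psi_v$ is purely imaginary with $|\psi_v(t)|\le4\epsilon Ct^{-2}$.

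For $|t|\ge T$, the transforms of $f$ and $\tilde f$ are $Ct^{-2}\mp\psi_v(t)$. Their moduli lie between $Ct^{-2}$ and $(1+4\epsilon)Ct^{-2}$, so $f,\tilde f\in\mathcal F$.

Finally, $\psi_v(t_l)=ia_l$. If $b(t_l)=0$, then $\psi_f(t_l)=\psi_{\tilde f}(t_l)$ and $\psi_g(t_l)=\psi_{\check g}(t_l)$. Otherwise,

$$\psi_{f*g}(t_l)=Ct_l^{-2}e^{-t_l}\big(1+\epsilon^2b(t_l)^2\big)=\psi_{\tilde f*\check g}(t_l).$$

■

## References

Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model, *Bernoulli*, **11**, 309-340.

Butucea, C., Matias, C. and Pouet, C. (2008). Adaptivity in convolution models with partially known noise distribution, *Electronic Journal of Statistics*, **2**, 897-915.

Delaigle, A. and Hall, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown, *Journal of the Royal Statistical Society B*, **78**, 231-252.

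Donoho, D.L. (1994). Statistical estimation and optimal recovery, *Annals of Statistics*, **22**, 238-270.

Durrett, R. (1996). *Probability: Theory and Examples*, Duxbury Press, 2nd ed.

Fan, K. (1953). Minimax theorems, *Proceedings of the National Academy of Sciences USA*, **39**, 42-47.

Gassiat, E., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals, *Annals of Statistics*, **50**, 303-323.

Larsson, M., Ramdas, A. and Ruf, J. (2026). A complete characterization of testable hypotheses, *arXiv:2601.05217*.

Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates, *Annals of Mathematical Statistics*, **31**, 140-150.

Lions, P.-L. (1984). The concentration-compactness principle in the calculus of variations. The locally compact case, part 1, *Annales de l'Institut Henri Poincaré, Analyse non linéaire*, **1**, 109-145.

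Meister, A. (2004). Deconvolution density estimation with a testing procedure for the error distribution, *Stuttgarter Mathematische Berichte*, Preprint 2004/004.

Meister, A. (2006). Density estimation with normal measurement error with unknown variance, *Statistica Sinica*, **16**, 195-211.

Mukherjee, C. and Varadhan, S.R.S. (2016). Brownian occupation measures, compactness and large deviations, *Annals of Probability*, **44**, 3934-3964.

Schwarz, M. and Van Bellegem, S. (2010). Consistent density deconvolution under partially known error distribution, *Statistics and Probability Letters*, **80**, 236-241.

Stein, E.M. (1993). *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*, Princeton University Press.
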